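# Optimality of Overlapping Schwarz Decomposition under Limited Communication for Inequality-Constrained Quadratic Programs on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convergence rate of overlapping Schwarz decomposition for convex quadratic programs (QPs) can be improved by any method of coordinating the subdomains. We consider QPs on a line graph with bounded node dimension. The KKT matrices of all subproblems and active sets have singular values in $[1,\kappa]$, with $\kappa>2$, and the subdomains are sufficiently long intervals with overlap $\omega$. After a fixed number $r$ of exchanges, the Schwarz algorithm has error $O(q^{(2r+1)\omega})$, where $q^2=(\kappa-1)/(\kappa+1)$, and it needs $O(\omega)$ bits per subdomain. We prove that, as $\omega\to\infty$, no scheme that broadcasts $o(\omega^2)$ bits per subdomain in $r$ rounds has a better worst-case exponent. This holds even with randomization, unlimited local computation, and full knowledge of all matrices. The threshold $\omega^2$ is sharp. The obstruction comes from the inequality constraints: without them, a single round of $b$ bits gives error $2^{-\Omega(b)}$.

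## I. Introduction

Long-horizon problems in control and planning are often split into time windows that are solved in parallel and then coordinated. Overlapping Schwarz decomposition uses a very simple coordination rule. Each window is extended by $\omega$ nodes, and neighbors exchange primal-dual values at the ends. Shin, Anitescu, and Zavala [1] proved that, for constrained QPs, the convergence factor decreases exponentially in $\omega$. Their work extends a result for unconstrained QPs [2] and was followed by results for nonlinear problems [3], [4]. These are all upper bounds for one algorithm or for the underlying sensitivity.

Many richer coordination rules are available, including optimized transmission conditions [5], Krylov and Newton acceleration [6], second-order coordinators [7], and cost-to-go messages [8]. For a linear KKT system on a line, exchanging Schur complements solves the problem at once. One might therefore expect that the rate in [1] can also be improved greatly by better coordination.

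This paper shows that, in the worst case, inequality constraints prevent this. We work on a line graph with bounded node dimension, condition bound $\kappa>2$, and long subdomains. The factor per iteration in [1] is of order $((\kappa^2-1)/(\kappa^2+1))^{\omega/2}$, and a routine Chebyshev argument improves it to $((\kappa-1)/(\kappa+1))^{\omega}$. Our main result is a matching lower bound. For any fixed number of rounds, this exponent is asymptotically optimal among *all* schemes that send $o(\omega^2)$ bits per subdomain. With order $\omega^2$ bits the exponent does improve, simply by sending problem data to enlarge the overlap.

The closest lower bounds that we know of concern other settings. Arjevani and Shamir [9] obtain linear-rate lower bounds for high-dimensional unconstrained quadratics, assuming a particular form of the updates when there are several rounds. Assadi, Karpov, and Zhang [10] prove trade-offs between rounds and bits for the exact solution of two-dimensional linear programs, without control of conditioning. Linear programs and linear systems are separated in total communication in [11], [12]. These results do not give a convergence rate for well-conditioned problems with an interface of bounded dimension.

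Our proof uses several known ideas: pointer chasing [14], pairwise independent sampling and its link to randomness extraction [16], [17], and the extraction of bits from real parameters of neural networks [18], [19]. Circuits and ReLU networks have been encoded in QPs before [20], [21]. Here the encoding must be exact, keep every active set well conditioned, and lose nothing in the leading exponent.

The rest of this section fixes notation and the problem class. Section II defines the schemes being compared. Section III proves the upper and lower bounds, and Section IV treats bound-constrained QPs.

*Notation.* The symbol $\|\cdot\|$ denotes the 2-norm, and $\|z\|_\infty:=\max_i\|z_i\|$ for a vector with one block per node. We write $v[j]$ for a component and $v^\pm:=\max(\pm v,0)$. The letter $C$ denotes a positive constant, possibly different at each occurrence, that depends only on $\kappa$ and on the bound $n_0$ on the node dimension.

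*Setting.* Let $V$ be a finite interval of integers, viewed as a line graph. Consider

$$
\min_x\ \tfrac12x^\top Qx-f^\top x\quad\text{s.t.}\quad A^{\mathcal E}x=g^{\mathcal E},\quad A^{\mathcal I}x\le g^{\mathcal I}. \tag{1}
$$

Each variable and constraint belongs to a node, and only equal or adjacent nodes are coupled. Node $i$ has primal-dual variables $z_i=(x_i,\lambda_i)$ and data $d_i=(f_i,g_i)$. With $A$ the full constraint matrix, we order

$$
H=\begin{bmatrix}Q&A^\top\\A&0\end{bmatrix}
$$

by nodes, so that it is block tridiagonal. For $U\subseteq V$, problem $P_U(d_U)$ keeps only the rows and columns belonging to $U$, and its KKT matrix is $H_U$. A *basis* $B$ of $U$ consists of all its primal indices, all its equality indices, and any subset of its inequality indices.

**Assumption 1.** We have $Q\succeq0$ and $\dim z_i\le n_0$. For every basis $B$ of every $U\subseteq V$, the singular values of $H[B,B]$ lie in $[1,\kappa]$.

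This is a version of Assumptions 2 and 4 of [1], with two differences. We impose the bounds on all active sets, not only the optimal ones. Also, our bases retain primal variables and equality multipliers that happen to vanish.

The largest basis shows that the constraints of $P_U$ are linearly independent. The smallest shows that its Hessian is positive definite on the null space of the equalities. Hence $P_U(d_U)$ has a unique primal-dual solution $z_U^*(d_U)$ for all data. We set

$$
z^\dagger:=z_V^*(d),\qquad q:=\sqrt{\frac{\kappa-1}{\kappa+1}}.
$$

## II. Overlapping Schwarz Algorithm and General Schemes

Partition $V$ into consecutive intervals $V_1,\dots,V_K$, with $K\ge2$, each having at least $L$ nodes. Let $W_k$ consist of the nodes within distance $\omega\ge1$ of $V_k$. Starting from $z^{(0)}=0$, the algorithm of [1] computes in parallel

$$
z^{(\ell+1)}_{V_k}=\Big(z^*_{W_k}\big(d_{W_k}-H_{-W_k}z^{(\ell)}_{-W_k}\big)\Big)_{V_k}. \tag{2}
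$$

Here $z_{-U}$ collects the variables at the nodes outside and adjacent to $U$, and $H_{-U}$ couples them to $U$. Restricting the KKT conditions to $U$ gives, as in [1],

$$
z^\dagger_U=z^*_U(d_U-H_{-U}z^\dagger_{-U}). \tag{3}
$$

**Definition 1.** An *$(r,b)$-scheme* has $K$ processors with shared randomness and unlimited computing power. Processor $k$ knows all of $H$ and the data $d_{W_k}$. In each of $r\ge1$ rounds, the processors simultaneously broadcast messages of prescribed lengths. Each sends at most $b$ bits in total. Processor $k$ then outputs an estimate $\hat z_{V_k}$.

A central coordinator without data of its own is included, because each processor can simulate it. Performing $r+1$ iterations of (2) takes $r$ rounds.

A scheme has *accuracy* $\varepsilon$ if, for every $d$ with $\|d\|_\infty\le1$, it achieves $\|\hat z-z^\dagger\|_\infty\le\varepsilon$ with probability at least $1/2$. For a given partition and overlap, let $\varepsilon^\star(r,b)$ be the infimum of those $\varepsilon$ for which every $H$ satisfying Assumption 1 admits an $(r,b)$-scheme of accuracy $\varepsilon$.

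## III. Main Results

We first establish what can be achieved, and then prove the matching lower bound.

### A. Preliminaries

The following lemma combines the path argument of [1] with the polynomial method of Demko, Moss, and Smith [13].

**Lemma 1.** Under Assumption 1, for $i\in U\subseteq V$,

$$
\|z_U^*(d_U)_i-z_U^*(d'_U)_i\|\le\sum_{j\in U}2q^{|i-j|-1}\|d_j-d'_j\|.
$$

*Proof.* The scaled Chebyshev polynomial $P_k$ of degree $k$ satisfies $P_k(0)=1$ and $|P_k|\le2q^{2k}$ on $[1,\kappa^2]$. Thus $(1-P_k(t^2))/t$ is within $2q^{2k}$ of $1/t$ for $1\le|t|\le\kappa$. For $k=\lfloor|i-j|/2\rfloor$, this polynomial is zero or has degree less than $|i-j|$. Therefore the $(i,j)$ block of each $H[B,B]^{-1}$ has norm at most $2q^{|i-j|-1}$.

For each $B$, the data for which $H[B,B]^{-1}d[B]$, padded with zeros, satisfies the KKT conditions form a closed polyhedron. These finitely many polyhedra cover all data. Split the segment from $d_U$ to $d'_U$ into pieces lying in single polyhedra, and add the bounds. ∎

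In particular, $\|d\|_\infty\le1$ implies $\|z^\dagger\|_\infty\le C$.

### B. Upper Bounds

**Theorem 1 (Achievable Accuracy).** There is a constant $C$ such that, if $j$ is an integer with $0\le j<L-2\omega$ and $b\ge C(r+j)(r\omega+j)$, then

$$
\varepsilon^\star(r,b)\le C^r\,q^{(2r+1)\omega+j}.
$$

For $j=0$, this is achieved by the Schwarz algorithm with rounded messages.

*Proof.* Round every transmitted block to accuracy $\zeta:=q^{(2r+1)\omega+j}$. If $V_k=[s,t]$, call the nodes of $[s+\omega,t-\omega]$ *inner*. They are at distance at least $2\omega$ from the perturbed ends of $W_k$. Every node outside and adjacent to a window of overlap $\omega$ or $\omega+j$ is an inner node of a neighboring subdomain.

Run $r$ iterations of (2), and let $e_\ell$ be the largest error at an inner node after iteration $\ell$. Lemma 1 and (3) give

$$
e_0\le C,\qquad e_{\ell+1}\le4\kappa q^{2\omega-1}(e_\ell+\zeta).
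$$

Hence $e_r\le C^rq^{2r\omega}$.

In round $r$, also send the data of the $j$ nodes beyond each end of each window, and the iterate at the next node. Perform the last solve with overlap $\omega+j$. Its error on $V_k$ is at most

$$
4\kappa q^{\omega+j-1}(e_r+\zeta)+C\zeta\le C^r\zeta.
$$

Each processor sends $O(r+j)$ numbers of magnitude at most $C^r$, and each number takes at most $C(r\omega+j)$ bits. ∎

**Proposition 1.** If Assumption 1 holds and there are no inequality constraints, then some $(1,b)$-scheme has accuracy $C2^{-b/C}$.

*Proof.* We have $z^\dagger=\sum_kv^k$, where $v^k$ is $H^{-1}$ applied to $d_{V_k}$ padded with zeros. Processor $k$ broadcasts the blocks of $v^k$ at the two ends of $V_k$, to accuracy $\zeta=C2^{-b/C}$. On $U=V\setminus V_k$ we have $v^k_U=-H_U^{-1}H_{-U}v^k_{-U}$. By Lemma 1, the other processors recover $v_i^k$ with error at most $C\zeta q^{\operatorname{dist}(i,V_k)}$. These errors sum to at most $C\zeta$. ∎

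### C. Lower Bound

**Theorem 2 (Lower Bound for All Schemes).** Let $\kappa>2$, and let $n_0$ be at least a suitable absolute constant. There is a constant $C$ such that, if

$$
b\ge r^2\omega,\qquad L\ge2\omega+Cr^{3/2}\sqrt b, \tag{4}
$$

then

$$
\varepsilon^\star(r,b)\ge q^{(2r+1)\omega+Cr^{5/2}\sqrt b}.
$$

For given parameters, the hard instances share one matrix $H$, have $Q\succ0$, and differ only in $f$. Their inequalities are nonnegativity constraints, and the bound holds for the primal error alone.

The idea is to store lookup tables in the cost vector on both sides of one overlap. A signal crosses the overlap, selects a table entry, and returns as a new signal that is weaker by about $q^{2\omega}$. The solution is the superposition of these reflections, and a scheme can resolve only one reflection per round.

We need four lemmas. The first two show that the reflections are hard to follow. The last two provide the parts from which the QP is built.

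*Tables.* For a large integer $m$, fix a prime $N\in(m^6,2m^6)$ and set

$$
n:=\lceil\log_2N\rceil,\qquad h:=\lceil m/\log_2m\rceil,\qquad M:=mh.
$$

Identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$. A *table* is a list of pairs $(\alpha_a,\beta_a)\in\mathbb Z_N^2$, $0\le a<M$. It defines the function

$$
F(p):=(\alpha_a+\beta_ap)\bmod N,\qquad a=p\bmod M,\quad p\in\mathbb Z_N.
$$

A *random table* has independent uniform entries, and so contains $\Theta(m^2)$ bits. Fully random functions of the same description length would lose a nearly logarithmic factor in the threshold, because of the protocols in [15].

For a random variable $Z\in\mathbb Z_N$, let $\operatorname{tv}(Z\mid S)$ be the total variation distance between its conditional law given $S$ and the uniform law.

**Lemma 2.** Let $F$ be a random table, and let $S$ be any jointly distributed variable with at most $2^\sigma$ values. For $1/m\le\epsilon\le1$,

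$$
\mathbb E\,\frac1N\sum_p\operatorname{tv}(F(p)\mid S)\le3\epsilon+2^{\sigma-\epsilon m^2}.
$$

*Proof.* Fix sets $\mathcal T_p\subseteq\mathbb Z_N$, and put $Z_p:=\mathbf 1[F(p)\in\mathcal T_p]-|\mathcal T_p|/N$. Each residue class modulo $M$ has between $m^4$ and $2N/M$ elements. The $Z_p$ have mean zero and are pairwise independent within a class. Different classes are independent.

Call a class *bad* if its average of $Z_p$ exceeds $\epsilon$. By Chebyshev's inequality, this has probability at most $\pi_0:=1/(4m^4\epsilon^2)$. With $k=\lceil\epsilon M\rceil$, the probability of at least $k$ bad classes is at most

$$
\binom Mk\pi_0^k\le(\mathrm e\,\pi_0/\epsilon)^k\le m^{-k}\le2^{-\epsilon m^2}.
$$

Outside this event, $N^{-1}\sum_pZ_p\le3\epsilon$.

For each value of $S$, choose sets $\mathcal T_p$ attaining the total variation distances. The quantity to be bounded is the expectation of $N^{-1}\sum_pZ_p\le1$ for the sets selected by $S$. A union bound over the values of $S$ finishes the proof. ∎

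Consider the following game. Let $p_0\in\mathbb Z_N$ be uniform, and let $F_1,\dots,F_r$ be random tables, all independent. Set $p_t:=F_t(p_{t-1})$. Player 1 holds $p_0$ and the tables of even index, and player 2 holds the tables of odd index. They communicate in $r$ simultaneous rounds, each sending at most $b$ bits in total.

**Lemma 3.** There is an absolute constant $C_0$ with the following property. If $b\ge r^2$ and $m\ge C_0\sqrt{rb}$, then the player who does not hold $F_r$ identifies $p_r$ with probability less than $1/2$.

*Proof.* We argue round by round, in the manner of [14]. By averaging, we may assume that the protocol is deterministic.

Put $\epsilon:=1/(16r)$ and $\sigma:=2b+rn$. We have $rb\le m^2/C_0^2$, $r^2\le m^{4/3}$, and $n=O(\log m)$. Thus, for large $C_0$, both $\epsilon\ge1/m$ and $2^{\sigma-\epsilon m^2}\le\epsilon$ hold.

Let $R_t$ consist of $p_0,\dots,p_{t-1}$ and the messages of the first $t$ rounds. Fixing $R_t$ imposes separate conditions on the two inputs, so they remain independent. Given $R_t$, the pointer $p_t$ depends only on the input of the holder of $F_t$ (player 1 if $t=0$). Let $\Delta_t:=\mathbb E\operatorname{tv}(p_t\mid R_t)$, so that $\Delta_0=0$.

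For $t<r$, let $S$ consist of $R_t$ and the message sent in round $t+1$ by the holder of $F_{t+1}$. It has at most $2^\sigma$ values, and the inputs are also independent given $S$. We make two observations.

- The law of $p_t$ given $S$ equals its law given $R_t$, because the added message comes from the other player.
- The law of $F_{t+1}$ given $R_{t+1}$ equals its law given $S$. Indeed, $R_{t+1}$ adds only $p_t$ and one message, and both are determined by $S$ and the input of the player who does not hold $F_{t+1}$.

Write $D(S,p):=\operatorname{tv}(F_{t+1}(p)\mid S)\in[0,1]$. These observations and Lemma 2 give

$$
\Delta_{t+1}=\mathbb E\,D(S,p_t)\le\Delta_t+\mathbb E\,\frac1N\sum_pD(S,p)\le\Delta_t+4\epsilon.
$$

Hence $\Delta_r\le1/4$. Given $R_r$, the guess is independent of $p_r$, so it is correct with probability at most $1/4+1/N$. ∎

*Programs.* A *program* of length $T$ is a recursion

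$$
u_{t+1}=E_t\,(u_t^+,u_t^-)+c_t,\qquad 0\le t<T,\quad u_t\in\mathbb R^\nu. \tag{5}
$$

The number $\nu$ of registers and the entries of the matrices $E_t$ are bounded by absolute constants. The vectors $c_t$ are called *biases*. The input is $u_0[1]$, and the other registers start at zero.

Copying, adding, resetting, taking positive parts or absolute values, and evaluating $\operatorname{sat}(v):=v^+-(v-1)^+$ each take $O(1)$ steps. Multiplication by a fixed number of magnitude at most $2^k$ takes $O(k+1)$ steps.

**Lemma 4.** For each table $F$, there is a program of length $O(m)$ that maps $p+\phi$ to the pair $(F(p),\phi)$, for all $p\in\mathbb Z_N$ and $\phi\in[0,1/2]$. Its matrices do not depend on $F$, and its biases have size $m^{O(1)}$.

*Proof.* We use three subroutines.

(i) *Division by a fixed integer $1\le k\le2^n$.* Let $u=p+\phi$, with an integer $0\le p<2^nk$ and $\phi\in[0,1/2]$. Start with $o=0$, and for $j=n-1,\dots,0$ perform

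$$
\chi\leftarrow\operatorname{sat}(2(u-2^jk)+1),\qquad u\leftarrow u-2^jk\chi,\qquad o\leftarrow2o+\chi.
$$

Here $\chi=1$ if $u\ge2^jk$, and $\chi=0$ otherwise. After $O(n^2)$ steps, $o=\lfloor p/k\rfloor$ and $u=(p\bmod k)+\phi$.

(ii) *Multiplication of integers $0\le\beta,p<2^n$.* Run (i) on $p$ with $k=1$, replacing the last assignment by $o\leftarrow2o+(\beta-2^n(1-\chi))^+$. This yields $\beta p$ in $O(n^2)$ steps.

(iii) *Lookup of entry $a$.* Use (i) to write $a=a'h+a''$, with $0\le a'<m$ and $0\le a''<h$. For $0\le i<m$, list the $2nh$ bits $\chi_1,\chi_2,\dots$ of entries $ih,\dots,ih+h-1$, and encode them as

$$
w_i:=\sum_l2\chi_l3^{-l}\in[0,1).
$$

In $O(m)$ steps, accumulate $w:=\sum_i(w_i-|a'-i|)^+=w_{a'}$. The table enters only here, and only through biases.

The assignments $\chi\leftarrow\operatorname{sat}(3w-1)$ and $w\leftarrow3w-2\chi$ read and remove the leading bit of $w$. Start with $w'=0$. For $i=0,\dots,h-1$, add $(w-|a''-i|)^+$ to $w'$ and then remove $2n$ bits from $w$. This takes $O(nh)=O(m)$ steps. The leading $2n$ bits of $w'$ are now those of $(\alpha_a,\beta_a)$, and Horner's rule recovers these two integers in $O(n)$ steps.

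To evaluate $F$, separate $p$ from $\phi$ by (i) with $k=1$, and find $a=p\bmod M$. Look up $(\alpha_a,\beta_a)$, form $\alpha_a+\beta_ap<2^nN$, and reduce modulo $N$. The total length is $O(m+n^2)=O(m)$. ∎

*Wires.* The next lemma gives a QP in which a signal decays as slowly as Lemma 1 allows. Put $\theta:=(\kappa-1)/(4\omega)$.

**Lemma 5.** There is a QP on a line with positions $j=1,\dots,2\omega+1$, with one primal variable $\xi_j$ and at most one constraint per position, whose Hessian $Q^{\rm w}$ and constraints $A^{\rm w}\xi=0$ satisfy the following.

(a) $Q^{\rm w}\succeq I/(C\omega^2)$, and the basis matrices of all subsets of positions have singular values in $[1+\theta,\kappa-\theta]$.

(b) The feasible minimizer $G$ of $\frac12\xi^\top Q^{\rm w}\xi-\xi_1$ satisfies $q^j/C\le|G_j|\le1$ for odd $j$.

*Proof.* Let $\gamma:=(\kappa-\theta)/(1+\theta)$. Then $\gamma\ge(3\kappa+1)/(\kappa+3)>1$ and $0\le\kappa-\gamma\le C/\omega$. We describe the matrices before multiplying them all by $1+\theta$.

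The Hessian has diagonal entries $1$ at odd positions and $\gamma-1$ at even positions. Its entries between adjacent positions are $\frac12\sqrt{\gamma-1}$. Each even position has the constraint

$$
\sqrt\gamma\,\Big(\xi_j-\tfrac12\sqrt{\gamma-1}\,(\xi_{j-1}+\xi_{j+1})\Big)=0.
$$

Let $\mathcal A$ be the adjacency matrix of the line, and let $\Lambda:=\operatorname{diag}(1,\sqrt{\gamma-1},1,\dots)$. The Hessian is $\Lambda(I+\mathcal A/2)\Lambda$. The smallest eigenvalue of $I+\mathcal A/2$ is $1-\cos(\pi/(2\omega+2))$, which gives the first claim in (a).

The KKT block at an even position is

$$
\begin{bmatrix}\gamma-1&\sqrt\gamma\\ \sqrt\gamma&0\end{bmatrix},
$$

with eigenvalues $\gamma$ and $-1$. Its coupling to either neighbor is the vector $\frac12\sqrt{\gamma-1}\,(1,-\sqrt\gamma)$. This is an eigenvector for $-1$, of norm $\varrho:=\frac12\sqrt{\gamma^2-1}$. An orthogonal change of variables at each even position therefore turns the KKT matrix into

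$$
J\oplus\gamma I,\qquad J:=\operatorname{diag}(1,-1,1,\dots)+\varrho\mathcal A.
$$

The two terms of $J$ anticommute, so $J^2=I+\varrho^2\mathcal A^2$ has spectrum in $[1,\gamma^2]$. The same argument applies to every subset of positions. Scaling by $1+\theta$ proves (a), and hence $|G_j|\le1$.

Let $D_k$ be the absolute determinant of $J$ on $k$ consecutive positions. Then $D_0=D_1=1$ and $D_k=D_{k-1}+\varrho^2D_{k-2}$. The number $\mu:=(\gamma+1)/2$ satisfies $\mu^2=\mu+\varrho^2$, so induction gives $\mu^{k-1}\le D_k\le\mu^k$. For odd $j$, Cramer's rule yields

$$
(1+\theta)|G_j|=\varrho^{j-1}\frac{D_{2\omega+1-j}}{D_{2\omega+1}}\ge\frac1{\mu^2}\Big(\frac{\gamma-1}{\gamma+1}\Big)^{(j-1)/2}.
$$

Since $\kappa-\gamma\le C/\omega$ and $j\le2\omega+1$, this is at least $q^j/C$. ∎

*Proof of Theorem 2.* Take $m:=\lceil C_0\sqrt{rb}\rceil$, with $C_0$ large. We turn each instance of the game into a QP.

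*Step 1: One program for each player.* For $0<\tau\le1/(4N)$, to be fixed in Step 4, define

$$
X:=\sum_{0\le t\le r,\ t\text{ even}}\tau^tp_t,\qquad Y:=\sum_{0\le t\le r,\ t\text{ odd}}\tau^tp_t.
$$

In either sum, the terms after index $t$ add up to at most $\tau^t/2$.

Recursion (5) is positively homogeneous in its input and biases jointly. Thus the program of Lemma 4 for $F_{t+1}$, with biases multiplied by $\tau^{t+1}$, maps

$$
\tau^{t+1}(p_t+\phi)\ \longmapsto\ (\tau^{t+1}p_{t+1},\ \tau^{t+1}\phi).
$$

Chain these programs over the even $t<r$ in increasing order, accumulating the first output and passing on the second. Call the result $\Pi_2$. Do the same over the odd $t<r$, add the constant $p_0$, and call the result $\Pi_1$. Then

$$
\Pi_1(\tau Y)=X,\qquad\Pi_2(\tau X)=Y. \tag{6}
$$

Pad both programs to a common length $T$ with $m\le T=O(rm)$, with the output in $u_T[1]$. Neither $T$ nor the matrices depend on $\tau$ or on the players' inputs. The biases of $\Pi_k$ depend only on $\tau$ and the input of player $k$.

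*Step 2: The QP.* Number the nodes so that $V_1$ ends at $0$. Place two wires on the nodes $-\omega,\dots,\omega$. One runs from left to right, from $\Pi_1$ to $\Pi_2$, and the other runs in the opposite direction.

For each program and each $t=0,\dots,T$, introduce a *layer* of variables $y_t,y'_t\in\mathbb R^\nu_{\ge0}$. Place layer $t$ of $\Pi_2$ at node $\omega+1+\min(t,T-t)$, and layer $t$ of $\Pi_1$ at the negative of that node. Each program thus moves away from the overlap and then returns to it.

Let $\eta,\delta\in(0,1/2]$. For each program, with $\xi^{\rm in}$ its incoming wire, define the affine expressions

$$
v_0:=(\delta\xi^{\rm in}_{2\omega+1},0,\dots,0),\qquad v_{t+1}:=\eta E_t(y_t,y_t')+\eta^{t+1}c_t,
$$

$$
s:=\operatorname{sign}(G_{2\omega+1})\,\delta\,(y_T-y'_T)[1].
$$

The program and its outgoing wire $\xi$ contribute the cost

$$
\frac\kappa2\sum_{t=0}^T\Big(\tfrac12\|y_t-y_t'-v_t\|^2+y_t^\top y_t'\Big)+\Big(\tfrac12\xi^\top Q^{\rm w}\xi-s\,\xi_1+\tfrac12G_1s^2\Big). \tag{7}
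$$

Both wires satisfy $A^{\rm w}\xi=0$. The nonnegativity of each scalar layer variable $y$ is written as $-\varsigma y\le0$, where $\varsigma:=\frac14\sqrt{(3\kappa+2)(\kappa+2)}$. Every unused node receives one uncoupled variable with cost $x_i^2/2$.

Up to an additive constant, this is a problem of the form (1), with $g=0$ and node dimension at most $8\nu$. The biases affect only the entries of $f$ that belong to layers.

*Step 3: Conditioning.* The $t$th summand in (7) equals

$$
\tfrac12\|y_t\|^2+\tfrac12\|y_t'\|^2-v_t^\top(y_t-y_t')+\tfrac12\|v_t\|^2.
$$

For $\eta=\delta=0$, the layers therefore have Hessian $(\kappa/2)I$ and are decoupled from the wires. Their basis matrices are direct sums of blocks

$$
[\kappa/2]\qquad\text{and}\qquad\begin{bmatrix}\kappa/2&-\varsigma\\-\varsigma&0\end{bmatrix}.
$$

The singular values are $\kappa/2$, $(3\kappa+2)/4$, and $(\kappa+2)/4$. Each lies in $[1,\kappa]$, at distance at least $(\kappa-2)/4$ from both ends.

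Turning on $\eta$ changes only the Hessian of the layers. The change is banded with blocks of norm at most $C\eta$, so its norm is at most $C\eta$, uniformly in $T$. Fix $\eta=1/C$ so that this norm is at most $(\kappa-2)/8$.

Turning on $\delta$ then changes $Q$ by at most $C\delta$ in norm. By Lemma 5(a), we can take $\delta=1/(C\omega^2)$ so that $Q\succ0$ and Assumption 1 holds.

*Step 4: The solution.* Every bracket in (7) is nonnegative on the feasible set. A layer bracket vanishes exactly when $(y_t,y_t')=(v_t^+,v_t^-)$. The wire bracket vanishes exactly when $\xi=sG$, because its first two terms have minimum $-G_1s^2/2$.

Now fix

$$
\tau:=\delta^2\eta^T|G_{2\omega+1}|\le2^{-m}\le1/(4N).
$$

Run $\Pi_1$ on $\tau Y$ and $\Pi_2$ on $\tau X$. In each program set $(y_t,y'_t):=\eta^t(u_t^+,u_t^-)$, and on its outgoing wire set $\xi:=sG$. By (6), the two wires carry

$$
\pm\delta\eta^TX\,G\qquad\text{and}\qquad\pm\delta\eta^TY\,G, \tag{8}
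$$

where the sign is that of $G_{2\omega+1}$. Consequently $v_0[1]=\tau X$ in $\Pi_2$ and $v_0[1]=\tau Y$ in $\Pi_1$. It follows that $v_t=\eta^tu_t$ for all $t$. Every bracket vanishes at this feasible point, so it is the unique minimizer.

Finally, divide $f$ by a fixed number $\Gamma\le Cm^{O(1)}$ so that $\|d\|_\infty\le1$ for all inputs. Since $g=0$, the minimizer is divided by $\Gamma$ as well.

*Step 5: Reduction to the game.* By (4), we may assume $L\ge2\omega+T+2$. The layers of $\Pi_k$ then lie in $W_k$ and in no other window. Player $k$ can therefore simulate processor $k$. All other processors have zero data, so both players can simulate them.

Let $j$ be the odd element of $\{\omega+2,\omega+3\}$. Position $j$ of the wire carrying $X$ lies in $V_2$, and position $j$ of the wire carrying $Y$ lies in $V_1$. Thus the player who does not hold $F_r$ outputs an estimate of a known multiple of the sum that contains $p_r$.

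Two such sums with different values of $p_r$ differ by at least $\tau^r/2$. To see this, take the first index at which their terms differ and apply the tail bound from Step 1. By (8), any primal error smaller than

$$
\varepsilon_0:=\frac{\delta\eta^T|G_j|\,\tau^r}{4\Gamma}
$$

reveals $p_r$. Lemma 3 therefore gives $\varepsilon^\star(r,b)\ge\varepsilon_0$. By Lemma 5(b),

$$
\varepsilon_0\ge\Gamma^{-1}\big(\delta^2\eta^T/C\big)^{r+1}q^{(2r+1)\omega}.
$$

Each of $T$, $\log\Gamma$, and $\log(1/\delta)$ is at most $Cr^{3/2}\sqrt b$, and the theorem follows. ∎

### D. The Communication Threshold

**Corollary 1.** Fix $\kappa>2$, $r\ge1$, and $n_0$ as in Theorem 2. Let $\omega\to\infty$, with $b\ge Cr^2\omega$ for a sufficiently large $C$, and with $L$ satisfying (4). Then

$$
\varepsilon^\star(r,b)=q^{(2r+1+o(1))\omega}\quad\text{if and only if}\quad b=o(\omega^2).
$$

In that case the Schwarz algorithm attains this exponent. Whether or not $b=o(\omega^2)$, we have $\log(1/\varepsilon^\star)=\Theta(\omega+\sqrt b)$.

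*Proof.* If $b=o(\omega^2)$, combine Theorem 2 with Theorem 1 for $j=0$. If $b\ge\beta\omega^2$ along a subsequence, for a fixed $\beta>0$, then Theorem 1 applies there with $j=\lfloor c\sqrt b\rfloor$, for a small $c>0$ independent of $\omega$. This increases the exponent by a positive multiple of $\omega$. The last claim follows from the same bounds, using $j=0$ when $b\le\omega^2$ and $\beta=1$ otherwise. ∎

Thus $b\ge\omega^2$ bits yield only $\Theta(\sqrt b)$ correct digits in the worst case. Without inequalities, Proposition 1 yields $\Omega(b)$ digits in one round. Theorems 1 and 2 also match in the leading exponent when $r$ grows, provided that (4) holds, $b\ge Cr^2\omega$, and $r^3b=o(\omega^2)$.

The hard matrix depends on $r$, $b$, and $\omega$. The result is therefore consistent with fast local convergence of Newton-type methods on a fixed problem once the active set is known.

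## IV. Example: Bound-Constrained QPs

The same phenomenon occurs without equality constraints, and for Hessians arbitrarily close to the identity. Consider block tridiagonal problems

$$
\min_{x\ge0}\ \tfrac12x^\top Qx-f^\top x,\qquad I\preceq Q\preceq\kappa I, \tag{9}
$$

with node dimension at most $n_0$, data $d=f$, and error measured in $x$.

**Proposition 2.** For the class (9) and every $\kappa>1$, Theorems 1 and 2 and Corollary 1 hold with $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

*Proof.* The linear pieces of the solution map are inverses of principal submatrices of $Q$, padded with zeros. Lemma 1 follows from the polynomial $(1-P_k(t))/t$, where $k=|i-j|$ and $P_k$ is now scaled to $[1,\kappa]$. Only primal values couple the subproblems, so the proof of Theorem 1 is unchanged.

In Lemma 5, use no constraints and take

$$
Q^{\rm w}=(1+\theta)\Big(\frac{\gamma+1}2I-\frac{\gamma-1}4\mathcal A\Big).
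$$

Its spectrum lies in $[1+\theta,\kappa-\theta]$. The determinants before scaling are $D_k=\sum_{i=0}^k\mu_+^i\mu_-^{k-i}$, where $\mu_\pm:=(\sqrt\gamma\pm1)^2/4$. Hence $\mu_+^k\le D_k\le C\mu_+^k$. Since $(\gamma-1)/(4\mu_+)=(\sqrt\gamma-1)/(\sqrt\gamma+1)$, Cramer's rule again gives $|G_j|\ge q^j/C$.

In (7), replace the weight $\kappa/2$ by $(\kappa+1)/2$. The perturbation argument of Step 3, with margin $(\kappa-1)/2$ for the layers, gives $I\preceq Q\preceq\kappa I$. The other steps are unchanged. ∎

## V. Conclusions

We have determined the best worst-case error exponent for well-conditioned inequality-constrained QPs on a line, for long subdomains, a fixed number of rounds, and budgets from a sufficiently large multiple of $\omega$ up to $o(\omega^2)$ bits. The plain overlapping Schwarz algorithm attains it. Improving the exponent takes as much communication, up to a constant factor, as enlarging the overlap by sending problem data. We have not determined the exact exponent when $b$ is of order $\omega^2$, or the behavior when the number of rounds is large compared with the overlap.
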